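# Optimal Finite-Pool Certificates for Few-Shot Class Registration

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding classes to a frozen classifier can redirect old examples to the new classes. The CAPE certificate limits this interference by counting violations in a class-stratified sample drawn without replacement. However, it compares the count with a binomial law and so discards the finite-population correction. We determine the exact worst case. For classes with a common pool size and sample size, the lower tail of the count is largest when the violations are spread evenly, at every integer at least one below the mean. In an arbitrary design, balancing two such classes cannot decrease the tail at any integer at least two below the mean. Both ranges are sharp, and the tail inequalities of Hoeffding (1956) and Gleser (1975) are limiting cases with one draw per class. The resulting violation budget is valid for every design and all class weights. It is always within two of the largest valid budget, and it equals that budget unless the count has small variance. At CAPE's risk levels it is never below the CAPE budget, and the gain can grow as the square root of the sample size. On CAPE's 530-anchor designs it admits six to eight violations instead of five.

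## 1 Introduction

A classifier that accepts new categories after deployment needs a limit on how often they capture old inputs. Certified Arbitration for Post-training Expansion (CAPE; Anonymous, 2026) supplies one. It samples $n$ anchors from the old classes and chooses a threshold at which at most $k_{\max}(n)$ of them are captured, where $k_{\max}(n)$ is the Clopper–Pearson budget. Theorem 1 of that paper shows that the violation rate on the calibration frame is then at most $\epsilon=2\%$ with probability 95%, provided $k_{\max}(n)+1\le n\epsilon$. How large can the budget be made?

The question matters because CAPE samples much of its frame. With 530 anchors and 20 to 35 classes of 27 rows, it inspects between 56% and 98% of the rows. Its budget is nevertheless the one it would use for an infinite population.

An exact budget must protect against every way of distributing the violations among the classes. There can be exponentially many such distributions, each giving a convolution of hypergeometric laws. We prove that the least favorable one is balanced.

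**Contributions.** **(1)** We extend the tail inequalities of Hoeffding and Gleser from independent trials to stratified sampling without replacement, with no loss in their ranges (Theorem 2; Appendix B).

**(2)** We deduce an explicit optimal certificate. For identical classes it requires one convolution, and for CAPE's water-filled equal pools it requires a one-dimensional search (Theorem 1; Appendix A).

**(3)** We quantify the gain, and we give a class-aware certificate that accepts some samples which no valid count budget can accept (§5; Appendix C).

## 2 Related Work

**Extremal inequalities.** Hoeffding (1956) showed that the binomial law maximizes the tails of a sum of independent Bernoulli variables with a given mean. Gleser (1975) refined this to a majorization inequality. Mattner & Tasto (2015) derived optimal count-based confidence bounds for general Bernoulli sums. Hypergeometric variables are Bernoulli sums (Vatutin & Mikhailov, 1983), which is how CAPE applies Hoeffding's theorem. That reduction forgets the pool sizes. For equal strata sampled without replacement, it is known that equal proportions maximize the *variance* (Evans, 1951; Klaassen & Lenstra, 2008, Theorem 4). We prove the corresponding statement for tail probabilities.

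**Exact stratified inference and risk control.** Wendell & Schmee (1996) obtain exact tests by numerically maximizing a tail probability over the unknown stratum counts. Our benchmark $k_{\rm opt}$ applies their principle to the anchor count. What is new here is the identification of the maximizer. Election audits use knapsack bounds (Higgins et al., 2011) or combine stratum-level tests (Ottoboni et al., 2018). Recent finite-population intervals use empirical rate functions (Shekhar & Ramdas, 2026) or concentration inequalities for stratified designs (Freidling, 2026). To our knowledge, none of these works determines the extremal law of the count. Our passage from a fixed threshold to a selected one is CAPE's crossing argument; see also Bates et al. (2021).

**Proof ideas.** As in the work of Hoeffding and Gleser, we reduce a balancing step to locating the mode of an auxiliary sequence. For Bernoulli trials that sequence has a real-rooted generating polynomial, and the mean–mode rule of Darroch (1964) applies. Ours need not be real-rooted. We use instead a reversible chain with linear drift, in the spirit of Stein (1986). The underlying polynomial difference is the one in Newton's inequalities and their majorization form (Cuttler et al., 2011). Its expansion is an instance of the Clebsch–Gordan rule, and our transition rates were suggested by spin-1/2 recoupling coefficients (Edmonds, 1957). All identities we need are verified directly.

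## 3 Problem Setting

There are $J$ old classes. Class $j$ has a fixed pool of $N_j$ rows, from which $n_j\ge1$ anchors are drawn uniformly without replacement, independently across classes. Write $n=\sum_j n_j$. As in CAPE, the frame and the scorer are fixed before the draw.

A row *violates* at threshold $\tau$ if direct insertion routes it to a new class and its score exceeds $\tau$. Let $M_j(\tau)$ and $K_j(\tau)$ count the violating rows and the violating anchors of class $j$, and put $K(\tau)=\sum_jK_j(\tau)$.

**Profiles.** A *profile* is an integer vector $M$ with $0\le M_j\le N_j$. Under $M$, the counts $K_j\sim\mathrm{Hyp}(N_j,M_j,n_j)$ are independent. Fix class weights $\lambda_j\ge0$ with sum one, and define

$$
F_M(k)=\Pr\Big[\sum_jK_j\le k\Big],\qquad \mu(M)=\sum_j\frac{n_jM_j}{N_j},\qquad p(M)=\sum_j\lambda_j\frac{M_j}{N_j}.
$$

CAPE's estimand $\bar p_F(\tau)$ is $p(M(\tau))$ with the *design weights* $\lambda_j=n_j/n$.

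**Risk contract.** Fix $0<\epsilon<1$ and $0<\alpha<1/2$. A profile is *unsafe* if $p(M)>\epsilon$. Let $\mu_0$ be the least value of $\mu(M)$ over unsafe profiles. Under design weights, $\mu_0>n\epsilon$.

A rule *respects budget $k$* if it either refuses the registration or returns a threshold $\hat\tau$ with $K(\hat\tau)\le k$. Budget $-1$ forces refusal. A budget is *valid* if, on every frame, every rule respecting it returns an unsafe threshold with probability at most $\alpha$. This is the property that CAPE's proof establishes for

$$
k_{\max}(n)=\max\{k\ge-1:\Pr[\mathrm{Bin}(n,\epsilon)\le k]\le\alpha\}.
$$

It covers CAPE's threshold grid and its minimum-activity clause. Let $k_{\rm opt}$ denote the largest valid budget.

## 4 Optimal Certified Registration

**Balanced candidates.** Two classes have the same *type* if they share $(N_j,n_j,\lambda_j)$. Let $R$ be the number of types. A profile is *balanced* if the counts within each type differ by at most one. Up to relabeling, it is determined by its $R$ type totals.

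For each choice of the first $R-1$ totals, take the least final total that makes the profile unsafe, if there is one. We call these balanced profiles the *candidates*. There are at most $(1+\sum_jN_j)^{R-1}$ of them, and one of them has mean $\mu_0$.

For $J$ identical classes with $N$ rows and $\nu$ anchors each, there is a single candidate. Write $\lfloor\epsilon JN\rfloor+1=Jm+e$ with $0\le e<J$. The candidate's count has the law

$$
\mathrm{Hyp}(N,m+1,\nu)^{*e}*\mathrm{Hyp}(N,m,\nu)^{*(J-e)}. \tag{1}
$$

CAPE's water-filling of equal pools gives $R\le2$.

**The budget.** Set $c=1$ if all classes with $n_j<N_j$ have the same type, and $c=2$ otherwise. Define

$$
\begin{aligned}
k_{\rm bal}&=\max\{k\ge-1: F_M(k)\le\alpha\text{ for every candidate }M\},\\
\hat k&=\max\{-1,\ \min(k_{\rm bal},\lfloor\mu_0\rfloor-c)\}.
\end{aligned}\tag{2}
$$

**Theorem 1 (Optimal finite-pool registration guarantee).** *The following hold for every design.*

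1. *(Validity.) Every rule respecting budget $\hat k$ satisfies*
$$\Pr\big[\text{the rule returns }\hat\tau\text{ with }p(M(\hat\tau))>\epsilon\big]\le\alpha .$$
2. *(Optimality.) We always have $k_{\rm opt}-c\le\hat k\le k_{\rm opt}$. If $k_{\rm bal}+c\le\mu_0$, then $\hat k=k_{\rm opt}$. This condition holds whenever the count has standard deviation greater than $c/(1-2\alpha)$ under some candidate of mean $\mu_0$.*
3. *(Dominance.) With design weights, $\epsilon=0.02$ and $\alpha=0.05$, we have $\hat k\ge k_{\max}(n)$.*

Parts 1 and 3 contain CAPE's theorem and need no operating-regime assumption. The main ingredient is the following inequality.

**Theorem 2 (Balancing in finite pools).** *Let $M$ be a profile, let $\mu=\mu(M)$, and let $k$ be an integer.*

*(a) Suppose $(N_i,n_i)=(N_j,n_j)$ and $M_j\ge M_i+2$, the other classes being arbitrary. Let $M'$ be obtained by moving one violation from class $j$ to class $i$. Then*
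$$F_M(k)\le F_{M'}(k)\qquad\text{for }k\le\mu-2 .$$

*(b) Suppose all classes share $(N_j,n_j)$. Let $M^{\rm bal}$ have the same total as $M$ and entries differing by at most one. Then*
$$F_M(k)\le F_{M^{\rm bal}}(k)\qquad\text{for }k\le\mu-1 .$$

*Neither of the constants $2$ and $1$ can be lowered.*

Exchanging violating and non-violating rows gives the same inequalities for $\Pr[K\ge k]$ when $k\ge\mu+2$ and $k\ge\mu+1$, respectively. With one anchor per class and pool sizes tending to infinity, (a) gives Gleser's inequality and (b) gives Hoeffding's.

Appendix A derives Theorem 1 from Theorem 2, first at a fixed threshold and then at the selected one. Appendix B proves Theorem 2.

## 5 What Does the Exact Certificate Gain?

**Growth of the gain.** Take $J$ identical classes with $N$ rows and $\nu<N$ anchors each, and let $\epsilon=m/N$ for an integer $m$. Let $z_\alpha$ be the upper normal quantile. As $J\to\infty$, Theorem 1 and the central limit theorem for (1) give

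$$
\hat k=k_{\rm opt}=n\epsilon-(z_\alpha+o(1))\sqrt{n\epsilon(1-\epsilon)\frac{N-\nu}{N-1}} .
$$

The budget $k_{\max}(n)$ has the same expansion without the last fraction. The gain is therefore of order $\sqrt n$ whenever $\nu\ge2$.

One can also apply Hoeffding's theorem with one trial per violating row instead of one per anchor. This shortcut is close to exact when violations are rare. It overstates the limiting variance by the factor $(N-1)/(N-m)$, so it too loses order $\sqrt n$ whenever $m\ge2$.

**CAPE's designs.** Table 1 gives the budgets for 530 anchors water-filled into pools of 27 rows.

| Old classes $J$ | Anchors per class | CAPE budget | $\hat k=k_{\rm opt}$ |
|---|---|---|---|
| 20 | 26 or 27 | 5 | **8** |
| 25 | 21 or 22 | 5 | **7** |
| 30 | 17 or 18 | 5 | **6** |
| 35 | 15 or 16 | 5 | **6** |

Table 1: **Admitted violations** under design weights, with $\epsilon=0.02$ and $\alpha=0.05$. Appendix C.1 verifies the optimal budgets.

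**Unequal classes.** Proportional designs may have many types. The single law (1) still bounds them.

**Corollary 3 (Proportional designs).** *Suppose $(N_j,n_j)=(\ell_jN,\ell_j\nu)$ for positive integers $\ell_j$. For $k\le\mu(M)-1$, the probability $F_M(k)$ is at most the corresponding probability for $\sum_j\ell_j$ classes of size $(N,\nu)$ that share $\sum_jM_j$ violations as evenly as possible.*

**Using the class labels.** The sample rules out every profile with $M_j<K_j$ for some $j$. Restricting a nuisance maximization by the data is a standard device (Berger & Boos, 1994), and Theorem 2 makes the restricted maximum explicit. For a count vector $\mathbf k$ with sum $|\mathbf k|$, let

$$
G(\mathbf k)=\max\{F_M(|\mathbf k|): M\text{ unsafe},\ M_j\ge k_j\text{ for all }j\}.
$$

**Corollary 4 (Class-aware certificate).** *Suppose a rule returns $\hat\tau$ only if $G\big((K_j(\tau))_j\big)\le\alpha$ for all $\tau\ge\hat\tau$. Then it returns an unsafe threshold with probability at most $\alpha$. Every threshold with $K(\hat\tau)\le k_{\rm opt}$ passes this test.*

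*If $|\mathbf k|\le\mu_0-2$, the maximum defining $G$ is attained at a profile of the following form: each type has a level $\ell$ such that $M_j\in\{\max(k_j,\ell),\max(k_j,\ell+1)\}$ for all its classes. The law of the count under such a profile depends only on the type totals.*

The improvement can be strict. Take 120 identical classes with four rows and two anchors each, $\epsilon=0.02$ and $\alpha=0.05$. The law (1) is $\mathrm{Bin}(10,1/2)$, whose distribution function is $11/1024$ at one and $56/1024>0.05$ at two. Hence $k_{\rm opt}=1$. If two observed violations lie in the same class, then $G=74/1536<0.05$, and both are admitted.

## 6 Limitations

Optimality in Theorem 1 is among count budgets. Corollary 4 shows that other rules can do better, and we do not claim that it is optimal. When the variance is small, the cap in (2) may cost up to $c$ violations. The number of candidates can grow exponentially with the number of types, and balancing saves no search when all types differ. As in CAPE, the guarantee concerns the calibration frame of one registration. We ran no experiments and do not measure the effect on new-class accuracy.

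## 7 Conclusion

The tail principles of Hoeffding and Gleser remain true, on their full ranges, when each trial is replaced by a sample drawn without replacement from a finite pool. Balanced violation profiles are therefore least favorable. This turns CAPE's conservative binomial certificate into an explicit and, outside a small-variance regime, exactly optimal count budget.

## A Certificate and Optimality

### A.1 Cited results

Let $S$ be a sum of $D$ independent Bernoulli variables, with mean $\mu$ and standard deviation $\sigma$.

- **(F1)** $\mathrm{Hyp}(N,M,\nu)$ is the law of a sum of $\min(M,\nu)$ independent Bernoulli variables (Vatutin & Mikhailov, 1983).
- **(F2)** $\Pr[S\le k]\le\Pr[\mathrm{Bin}(D,\mu/D)\le k]$ for integers $k\le\mu-1$ (Hoeffding, 1956, Theorem 4).
- **(F3)** $\Pr[S\le\lceil\mu\rceil]\ge1/2$ (Jogdeo & Samuels, 1968).
- **(F4)** $\sigma\Pr[S=i]\le1/2$ for every $i$ (Baillon et al., 2016, whose constant is smaller).

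The proof of Theorem 2 uses none of these.

### A.2 Fixed-threshold validity

Let $W(k)$ be the maximum of $F_M(k)$ over all unsafe profiles.

**Proposition A.1 (Fixed threshold).** *For $k\le\mu_0-c$, the maximum $W(k)$ is attained at a candidate.*

*Proof.* Start from any unsafe profile. A transfer within a type preserves $p$ and $\mu$.

If $c=2$, apply Theorem 2(a) repeatedly. Each step lowers $\sum_jM_j^2$, so the process ends at a balanced profile, and $F_M(k)$ never decreases. If $c=1$, the fully sampled classes add a deterministic integer to the count, and Theorem 2(b) applies to the remaining classes.

Finally, remove violations from the last type for as long as the profile stays unsafe, always from a class of largest count. This preserves balance, cannot decrease $F_M(k)$, and ends at a candidate. ∎

### A.3 Proof of Theorem 1

We first show that a budget $k$ is valid if and only if $W(k)\le\alpha$.

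As $\tau$ varies, the sets of violating rows form a finite chain. If none is unsafe, no rule can fail. Otherwise let $\tau^\dagger$ give the smallest unsafe set. It depends only on the frame and the scorer. If a rule respecting $k$ returns an unsafe $\hat\tau$, then $K(\tau^\dagger)\le K(\hat\tau)\le k$. This event has probability at most $W(k)$.

Conversely, take a frame whose routed rows form a profile attaining $W(k)$, and give all of them score zero. Consider the rule that returns $-\infty$ when $K(-\infty)\le k$ and refuses otherwise. It respects $k$ and fails with probability $W(k)$.

*Parts 1 and 2.* The equivalence gives $k_{\rm opt}\le k_{\rm bal}$. Distribution functions are nondecreasing, so Proposition A.1 gives

$$
\hat k=\max\{-1,\ \min(k_{\rm opt},\lfloor\mu_0\rfloor-c)\}. \tag{3}
$$

Thus $\hat k\le k_{\rm opt}$, with equality if $k_{\rm bal}+c\le\mu_0$.

Apply (F1) and (F3) to a candidate $M$ of mean $\mu_0$. They give $k_{\rm opt}\le\lceil\mu_0\rceil-1\le\lfloor\mu_0\rfloor$, so $\hat k\ge k_{\rm opt}-c$. If this candidate has $\sigma>c/(1-2\alpha)$, then (F3) and (F4) give

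$$
F_M(\lfloor\mu_0\rfloor-c+1)\ge\frac12-\frac c{2\sigma}>\alpha .
$$

Hence $k_{\rm bal}\le\lfloor\mu_0\rfloor-c$.

*Part 3.* We may assume $k=k_{\max}(n)\ge0$. We claim that $m:=k+2\le n\epsilon$. Otherwise $n<50m$, so $X\sim\mathrm{Bin}(50m,1/50)$ satisfies $\Pr[X\le m-2]\le0.05$. Its point probabilities $b_i$ satisfy

$$
\frac{b_{m-1}}{b_{m-2}}=\frac{49m+2}{49(m-1)}\le\frac{100}{49},\qquad \frac{b_m}{b_{m-1}}=\frac{49m+1}{49m}\le\frac{99}{98}.
$$

Then $\Pr[X\le m]\le6\cdot0.05<1/2$, contradicting (F3).

The claim gives $k\le\lfloor\mu_0\rfloor-2$. By (F1) and (F2), every unsafe profile has

$$F_M(k)\le\Pr[\mathrm{Bin}(n,\mu(M)/n)\le k]\le\Pr[\mathrm{Bin}(n,\epsilon)\le k]\le\alpha .$$

So $k\le k_{\rm opt}$, and (3) gives $k\le\hat k$. ∎

## B The Balancing Inequality

### B.1 Ladders and a mode bound

A *ladder with center $\theta$* is a finite set of states $\omega$ with weights $\pi(\omega)>0$, integer levels $T(\omega)$, and rates $q(\omega,\omega')\ge0$. The rates vanish unless $T(\omega')=T(\omega)+1$. We require that the total up and down rates

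$$
U(\omega)=\sum_{\omega'}q(\omega,\omega'),\qquad V(\omega)=\frac1{\pi(\omega)}\sum_{\omega'}\pi(\omega')q(\omega',\omega)
$$

satisfy $U-V=\theta-T$ at every state. An *edge* is a pair with $q(\omega,\omega')>0$, and its *drop* is $\delta=U(\omega)-U(\omega')$. Let $\Pi_k$ be the total weight at level $k$.

**Lemma B.1 (Mode bound).** *Suppose $k-1<\theta$, and suppose every state $\omega$ at level $k-1$ satisfies*

$$
\sum_{\omega'}q(\omega,\omega')\,\big(\delta(\omega,\omega')-(k-\theta)\big)\ge0. \tag{4}
$$

*Then $\Pi_k\ge\Pi_{k-1}$. In particular, this holds if $k\le\theta$ and all drops are nonnegative.*

*Proof.* At level $k-1$ we have $U(\omega)\ge\theta-k+1>0$. Along an edge leaving $\omega$,

$$0<V(\omega')=U(\omega')+k-\theta=U(\omega)-\big(\delta-(k-\theta)\big).$$

So (4) gives $\sum_{\omega'}q(\omega,\omega')V(\omega')\le U(\omega)^2$. By Cauchy–Schwarz, $\sum_{\omega'}q(\omega,\omega')/V(\omega')\ge1$. Summing over all edges from level $k-1$ and using the definition of $V$,

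$$
\Pi_k\ \ge\ \sum_{(\omega,\omega')}\frac{\pi(\omega)q(\omega,\omega')}{V(\omega')}\ \ge\ \Pi_{k-1}.\qquad∎
$$

**Products.** Given several ladders, multiply their weights, add their levels, and move one coordinate at a time at its own rate. The result is a ladder. The centers add, and each edge keeps the drop of the coordinate that moves.

**One class.** Consider a class with $N$ rows, $\nu$ anchors and $m$ violations. Describe a sample by its *table* $(A,B,C,D)$. Here $A$ and $B$ count the violating and non-violating anchors, and $C$ and $D$ count the violating and non-violating unsampled rows. Its probability is proportional to $1/(A!B!C!D!)$.

Use this probability as the weight and $A$ as the level. Move to $(A+1,B-1,C-1,D+1)$ at rate $BC/N$. Then $V=AD/N$ and $(BC-AD)/N=\nu m/N-A$. So this is a ladder centered at the mean $\nu m/N$, with drops

$$
\delta=(B+C-1)/N>0. \tag{5}
$$

### B.2 The effect of one transfer

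Fix two classes with $N$ rows and $\nu$ anchors each. A transfer has no effect if $\nu=N$, so assume $1\le\nu<N$. Put

$$r=N-\nu,\qquad f=\nu/N,\qquad L=N-2.$$

The transfer changes the counts from $(a,b+1)$ to $(a+1,b)$, where $0\le a<b\le N-1$. Set $s=a+b+1$ and $w=b-a$. Let $H_m(z)$ be the probability generating function of $\mathrm{Hyp}(N,m,\nu)$.

For integers $0\le A_-<A_+\le\nu$ and $0\le C_-<C_+\le r$, write

$$
t=A_++A_-,\quad x=A_+-A_-,\quad y=C_+-C_-,\quad
\pi=xy\binom\nu{A_+}\binom\nu{A_-}\binom r{C_+}\binom r{C_-}.
$$

Let $\Omega$ be the set of such quadruples whose four entries sum to $s$ and which satisfy

$$
|x-y|<w<x+y. \tag{6}
$$

On $\Omega$ we have $x+y\equiv s\equiv w+1\pmod 2$.

**Lemma B.2 (Transfer identity).**

$$
N^2\binom{N-1}a\binom{N-1}b\big(H_{a+1}H_b-H_aH_{b+1}\big)=(z-1)^2\sum_{\omega\in\Omega}\pi(\omega)z^{t-1}. \tag{7}
$$

*Proof.* Let $E(u)=(1+zu)^\nu(1+u)^r=\sum_m\binom NmH_mu^m$, and let $E_0(u)=(1+zu)^{\nu-1}(1+u)^{r-1}$. Then

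$$
\begin{aligned}
N\sum_m\tbinom{N-1}mH_{m+1}u^m&=E'(u)=E_0(u)\,(\nu z+r+Nzu),\\
N\sum_m\tbinom{N-1}mH_mu^m&=NE(u)-uE'(u)=E_0(u)\,\big(N+(\nu+rz)u\big).
\end{aligned}
$$

Since $(\nu z+r)(\nu+rz)-N^2z=\nu r(z-1)^2$, the left side of (7) is the coefficient of $u^av^b$ in

$$(z-1)^2\,\nu r\,(v-u)E_0(u)E_0(v).$$

Applying $v\partial_v-u\partial_u$ to $(1+zu)^\nu(1+zv)^\nu$ gives

$$
\nu z(v-u)\big[(1+zu)(1+zv)\big]^{\nu-1}=\sum_{A_-<A_+}x\binom\nu{A_+}\binom\nu{A_-}z^t(uv)^{A_-}(v^x-u^x).
$$

Multiply this by the same identity with $(r,1)$ in place of $(\nu,z)$, and divide by $z(v-u)$. Summing over all quadruples, we obtain

$$
\nu r(v-u)E_0(u)E_0(v)=\sum\pi\,z^{t-1}(uv)^{A_-+C_-}\frac{(v^x-u^x)(v^y-u^y)}{v-u}.
$$

The last fraction equals

$$\sum_{i=0}^{\min(x,y)-1}(uv)^i\big(v^{x+y-1-2i}-u^{x+y-1-2i}\big).$$

Since $b>a$, a quadruple contributes to $u^av^b$ exactly when its entries sum to $s$ and (6) holds. Its contribution is then $\pi z^{t-1}$. ∎

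For example, $N=4$ and $\nu=2$ give $H_2^2-H_1H_3=(z-1)^2(1+z+z^2)/36$. The last factor is not real-rooted, so Darroch's rule does not apply. Gleser's theorem does not apply through (F1) either. The Bernoulli parameters $(1,\frac12,\frac12,0)$ of $H_1H_3$ do not majorize those of $H_2^2$, which are $(1\pm3^{-1/2})/2$, each twice.

### B.3 The transfer ladder

**Lemma B.3 (Transfer ladder).** *The set $\Omega$, with weights $\pi$ and levels $t-1$, carries a ladder with nonnegative drops and center $fs-1-d$. Here $d=0$ if $N=2$, and otherwise*

$$
d=\frac{(s-N)(1-2f)}L .
$$

*In all cases $|d|<1$.*

*Proof.* If $N=2$, there is a single state, at level $0=fs-1$, and no edges are needed. Let $N\ge3$. Since $2\le s\le2N-2$, we have $|d|\le|1-2f|<1$.

*Rates.* For each of the four sign choices $\xi=\pm x$, $\eta=\pm y$, put

$$
A=\frac{t+\xi}2,\quad A'=\frac{t-\xi}2,\quad C=\frac{s-t-\eta}2,\quad C'=\frac{s-t+\eta}2,\quad B=\nu-A,\quad D=r-C.
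$$

Thus $\{A,A'\}=\{A_+,A_-\}$ and $\{C,C'\}=\{C_+,C_-\}$. Define

$$
\gamma=\frac{(\xi+\eta+1)^2-w^2}{4\xi\eta}.
$$

By (6), $|\xi+\eta+1|\ge w$ when the signs agree, and $|\xi+\eta+1|\le w$ when they differ. Hence $\gamma\ge0$. At rate $\gamma BC/L$, raise $A$ by one and lower $C$ by one.

*Moves stay in $\Omega$.* Condition (6) is equivalent to

$$\big[(\xi+\eta)^2-w^2\big]\big[(\xi-\eta)^2-w^2\big]<0 .$$

A move replaces $(\xi,\eta)$ by $(\xi+1,\eta+1)$, which leaves the second factor unchanged. By parity, the first factor is never zero, and it changes sign only if $\xi+\eta+1=\pm w$, that is, only if $\gamma=0$. So a move of positive rate preserves the inequality. In particular $\xi+1\ne0$ and $\eta+1\ne0$, so the entries of each pair remain distinct. They remain in range because $B,C\ge1$.

*Down rates.* At the target state, use the signs $(-\xi-1,-\eta-1)$. Its primed entries are then $A+1$ and $C-1$. The quantity $xy\gamma=|(\xi+\eta+1)^2-w^2|/4$ has the same value at both ends of the move. Moreover,

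$$
\binom\nu AB=\binom\nu{A+1}(A+1),\qquad \binom rCC=\binom r{C-1}\big(r-(C-1)\big).
$$

So the flux $\pi\gamma BC/L$ equals $\pi\gamma A'(r-C')/L$ evaluated at the target. Conversely, suppose $\gamma A'(r-C')>0$ at some state. Lowering $A'$ and raising $C'$ again replaces $(\xi,\eta)$ by $(\xi+1,\eta+1)$, so it gives a state of $\Omega$ and hence an incoming edge. Therefore, summing over the four sign choices,

$$
4LU=\sum\gamma\,(2\nu-t-\xi)(s-t-\eta),\qquad 4LV=\sum\gamma\,(t-\xi)(2r-s+t-\eta).
$$

*Center and drops.* Put $\Gamma=x^2+y^2+1-w^2$. Then $\gamma=\frac\Gamma{4\xi\eta}+\frac1{2\xi}+\frac1{2\eta}+\frac12$, which gives

$$
\sum\gamma=\sum\gamma\xi=\sum\gamma\eta=2,\qquad\sum\gamma\xi\eta=\Gamma. \tag{8}
$$

Consequently

$$
\begin{aligned}
4LU&=2(2\nu-t-1)(s-t-1)+\Gamma-2,\\
4LV&=2(t-1)(2r-s+t-1)+\Gamma-2 .
\end{aligned}
$$

Subtracting gives $U-V=(\nu-1)(s-2)/L-(t-1)$, and $(\nu-1)(s-2)/L=fs-1-d$.

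Along an edge, $t$ increases by one and $\Gamma$ increases by $2\xi+2\eta+2$. Hence $4L\delta=2(2\nu+s-2t-3)-2\xi-2\eta-2$, that is,

$$
\delta=(B+C-2)/L\ge0. \qquad∎\tag{9}
$$

### B.4 Proof of Theorem 2(a)

Take the product of the transfer ladder with the ladders of all other classes. Its center is $\theta=\mu-1-d$, and its drops are nonnegative.

Multiply (7) by the generating functions of the other classes and divide by $1-z$. Comparing coefficients of $z^k$ gives

$$
N^2\binom{N-1}a\binom{N-1}b\,\big(F_{M'}(k)-F_M(k)\big)=\Pi_k-\Pi_{k-1}. \tag{10}
$$

If $k\le\mu-2$, then $k<\theta$, and Lemma B.1 shows that (10) is nonnegative. ∎

### B.5 Proof of Theorem 2(b)

**Reductions.** The number of unsampled non-violating rows in class $j$ is $K_j+N-\nu-M_j$, and its law is $\mathrm{Hyp}(N,N-M_j,N-\nu)$. Passing to these counts preserves balance and shifts $K$, $k$ and $\mu$ by an integer that depends only on $\sum_jM_j$. We may therefore assume $f\le1/2$.

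It suffices to treat one transfer into a class of *least* count $a$, because repeated transfers of this kind end at $M^{\rm bal}$. Let $k\le\mu-1$, and use the product ladder of §B.4. Then $k-1<\theta$ and $k-\theta\le d$. If $d\le0$, Lemma B.1 applies at once.

Assume $d>0$. Then $f<1/2$ and $h:=s-N\ge1$. Since $b+1\le N$,

$$
h\le a\le M_j\quad\text{for every }j. \tag{11}
$$

By Lemma B.1 and (10), it is enough to prove $\sum q\,(\delta-d)\ge0$ at each state of level $k-1$.

**Tables.** Attach weighted tables $(A,B,C,D)$ to such a state. Each other class contributes its own table, with weight one; we call these *single tables*. The transfer coordinate contributes its four tables, with weights $\gamma$; we call these *pair tables*. For each table put

$$
m=A+C,\qquad g=fm-A=\frac{BC-AD}N,
$$

$$
(Z,\Delta)=\begin{cases}(N,\ B+C-1-Nd)&\text{for a single table},\\ (L,\ B+C-2-Ld)&\text{for a pair table}.\end{cases}
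$$

By (5) and (9), $\sum q\,(\delta-d)$ is the weighted sum of $BC\Delta/Z^2$.

By (8), the pair tables satisfy $\sum\gamma m=s$ and $\sum\gamma A=t+1$. The transfer coordinate has level $t-1$, so the weighted sum of $g$ over all tables is $\mu-(k+1)\ge0$. It therefore suffices to find one $\kappa\ge0$ such that every table of positive weight satisfies

$$
\frac{BC\,\Delta}{Z^2}\ge\kappa g. \tag{12}
$$

If $BC=0$, then $g\le0$ and (12) holds. Assume from now on that $B,C\ge1$. Because $Z\le N$ and $g\le BC/N$, inequality (12) holds whenever $\Delta\ge N\kappa$.

**Two bounds for pair tables.** We have $m=s-A'-C'\ge h+\nu-A'\ge h$. Suppose $B=1$, so that $A=\nu-1$. Since $\xi\ne0$ and $\xi+1\ne0$, we have $A'\notin\{A,A+1\}$. Thus $A'\le\nu-2$ and $m\ge h+2$. In every case, then, $m+2B\ge h+4$.

Now use $Ld=h(1-2f)$ and the identities $B+C=m-\nu+2B=\nu+m(1-2f)+2g$. They give

$$
\Delta\ge2-\nu+2fh,\qquad \Delta\ge\nu-2+2g. \tag{13}
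$$

For single tables we use $m\ge h$ from (11), together with $Nd=h\,\big(1-2(\nu-1)/L\big)$.

**Case $\nu=1$.** Take $\kappa=0$. Pair tables have $\Delta\ge0$ by (13). Single tables have $A=0$ and $\Delta=m-h\ge0$.

**Case $\nu=2$.** Take $\kappa=h/N^2$. Pair tables have $\Delta\ge4h/N\ge N\kappa$ by (13).

Single tables have $\Delta=m-h+2B-3+2h/L$. This is at least $N\kappa$ unless $m=h$ and $B=1$. In that case $C=h-1$ and $g=2h/N-1$. Since $N\ge5$,

$$
BC\Delta-N^2\kappa g=1-\frac{2h(N-2h)}{NL}\ge1-\frac N{4L}>0 .
$$

**Case $\nu\ge3$.** Take $\kappa=(\nu-1)/(2N)$.

Consider a pair table. If $g\ge0$, then (13) gives $\Delta\ge\nu-2\ge N\kappa$. If $g<0\le\Delta$, then (12) is immediate. It remains to treat $\Delta<0$, where we have three facts.

- Adding the bounds in (13) gives $g\le\Delta<0$. Hence $A\ge1$ and $B\le\nu-1$.
- From $B+C-2<Ld<h$ we get $C\le h$.
- The first bound in (13) gives $h<N/2-N/\nu<(N-4)/2$.

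Since $N(N-4)\le L^2$, it follows that

$$\frac{BC}{L^2}\le\frac{(\nu-1)(N-4)}{2L^2}\le\kappa .$$

Thus $BC\Delta/L^2\ge\kappa\Delta\ge\kappa g$.

Now consider a single table. Replacing $h$ by the larger number $m$ in $Nd$ gives

$$
\Delta\ge\nu-1-\frac2L\big(LA-(\nu-1)m\big)\ge\nu-1-\frac{2AD}L,
$$

because $LA-(\nu-1)m=A(D-1)-(B-1)C\le AD$. If $A=0$, then $\Delta\ge\nu-1\ge N\kappa$. Otherwise $A,B\ge1$, so $\nu-1\ge\max(A,B)$ and $L\ge C+D$. Therefore

$$
\begin{aligned}
BC\Delta-N^2\kappa g&\ge\frac{\nu-1}2(BC+AD)-\frac{2ABCD}L\\
&\ge AB\Big(\frac{C+D}2-\frac{2CD}{C+D}\Big)\ge0 .
\end{aligned}
$$

This proves (12) in all cases. ∎

### B.6 Sharpness of the ranges

Take $\nu=1$ and the transfer from $(N-2,N)$ to $(N-1,N-1)$. If $S$ is the count from the other classes, direct expansion gives

$$
F_{M'}(1)-F_M(1)=\big(\Pr[S=1]-\Pr[S=0]\big)/N^2 .
$$

With no other classes this is negative, and $1=\mu-1+2/N$. Letting $N\to\infty$ shows that the constant in (b) cannot be lowered.

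Now add $N-2$ classes of the same size, with one violation each. Then $S\sim\mathrm{Bin}(N-2,1/N)$ and $\Pr[S=1]/\Pr[S=0]=(N-2)/(N-1)<1$. The difference is again negative, and $1=\mu-2+4/N$. So the constant in (a) cannot be lowered. This completes the proof of Theorem 2. ∎

## C Proofs for Section 5

### C.1 The budgets in Table 1

A profile is unsafe exactly when $\sum_jn_jM_j\ge287$. A minimal unsafe profile therefore has at most $D=\lceil287/\min_jn_j\rceil$ violations, and its mean is at least $287/27$. By (F1), (F2) and monotonicity,

$$W(k)\le\Pr\big[\mathrm{Bin}\big(D,287/(27D)\big)\le k\big]\qquad\text{for }k\le9 .$$

This gives the third column below. The fourth column is the law of the count under an unsafe profile with at most one violation per class.

| $J$ | $k$ | Upper bound on $W(k)$ | Witness law | Its mass on $\{0,\dots,k+1\}$ |
|---|---|---|---|---|
| 20 | 8 | 0.040 | $1+\mathrm{Bin}(10,26/27)$ | $>0.0506$ |
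| 25 | 7 | 0.032 | $\mathrm{Bin}(14,21/27)$ | $>0.068$ |
| 30 | 6 | 0.022 | $\mathrm{Bin}(15,18/27)*\mathrm{Bin}(1,17/27)$ | $>0.052$ |
| 35 | 6 | 0.032 | $\mathrm{Bin}(20,15/27)$ | $>0.052$ |

In each row $W(k)\le0.05<W(k+1)$, so $k=k_{\rm opt}$. Since $k\le8\le\lfloor\mu_0\rfloor-2$, Eq. (3) gives $\hat k=k$.

### C.2 Proof of Corollary 3

Partition class $j$ uniformly at random into $\ell_j$ blocks of $N$ rows, and draw $\nu$ anchors from each block. By symmetry, their union is a uniform sample of size $n_j$ from the class. Conditional on the partitions, the blocks are identical classes with $\sum_jM_j$ violations in total, and the count has mean $\mu(M)$. Apply Theorem 2(b) and average over the partitions. ∎

### C.3 Proof of Corollary 4

Let $\tau^\dagger$ be as in §A.3, and write $M^\dagger=M(\tau^\dagger)$. Suppose the rule returns an unsafe $\hat\tau$. The threshold $\max(\hat\tau,\tau^\dagger)$ has the same violating set as $\tau^\dagger$, and it passed the test. The profile $M^\dagger$ is unsafe and dominates the observed counts there, so

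$$
F_{M^\dagger}\big(K(\tau^\dagger)\big)\le G\big((K_j(\tau^\dagger))_j\big)\le\alpha .
$$

Since $F_{M^\dagger}$ is the distribution function of $K(\tau^\dagger)$, this event has probability at most $\alpha$. The comparison with $k_{\rm opt}$ follows from $G(\mathbf k)\le W(|\mathbf k|)$.

Now let $|\mathbf k|\le\mu_0-2$. Among the maximizers defining $G$, choose one with least $\sum_jM_j^2$. Fix a type, and let $\ell$ be its least count. Suppose a class of that type had both $M_j>k_j$ and $M_j\ge\ell+2$. Moving one of its violations to a class of count $\ell$ would keep the profile feasible. By Theorem 2(a), it would give a maximizer with a smaller sum of squares, a contradiction. So the profile has the stated form.

Finally, put $S(\ell)=\sum_j\max(k_j,\ell)$, summed over the type. The type total lies in $[S(\ell),S(\ell+1))$. It therefore determines $\ell$ and the number of classes raised to $\ell+1$, and hence the multiset of counts in the type. ∎
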